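# Entity Matching at the Cost of Binary Search: A Threshold for Active Monotone Classification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In active monotone classification, an algorithm receives $n$ points with hidden binary labels, pays to reveal some of the labels, and returns a monotone classifier. Let $w$ be the dominance width of the points, and let $k$, unknown to the algorithm, be the error of the best monotone classifier. Even on noise-free inputs ($k=0$), the worst case requires $B=w\log_2(1+n/w)$ probes. Tao (PODS 2018) achieved expected error $2k$ on all inputs with $O(B)$ probes in expectation.

We ask when tolerating noise must cost substantially more than $B$. The answer is governed by an absolute constant $c^*$ with $1.72<c^*<1.99$. For each fixed $c>c^*$, expected error $ck$ is achievable with $B+O(w)$ probes. For each fixed $c<c^*$ and every sufficiently large integer $n/w$, it requires $(1+\Omega(1))B$ probes, already in the plane. For large integer $n/w$, the additive $O(w)$ in the upper bound is also necessary.

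The constant $c^*$ is the approximation ratio of binary search on a randomly shifted and scaled grid. The lower bound shows that every algorithm with the optimal leading cost inherits the mistakes of this one search procedure.

**KEYWORDS:** Active Learning, Monotone Classification, Binary Search, Lower Bounds

## 1 INTRODUCTION

An entity matching system must decide which pairs of records describe the same object. It typically scores each pair on several similarity features, turning the pair into a point of $\mathbb R^d$. A human expert labels a few points as matches or non-matches, and a classifier handles the rest. The classifier should be monotone: raising the similarity scores must never turn a match into a non-match.

Tao [13] formalized this task and gave two algorithms. The first splits the points into chains and runs binary search on each. Its cost is essentially the information-theoretic minimum, but a single noisy label can mislead it badly. The second, *random probe with elimination* (RPE), has expected error at most twice the optimum on every input. On long chains, it asks about 39% more questions than binary search.

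Some extra cost seems unavoidable. An algorithm that extracts a full bit from almost every answer has almost no opportunity to check earlier answers. We show that the extra cost can nevertheless be made a lower-order term, while also improving the ratio 2. We then prove that this is possible only down to a specific ratio.

### 1.1 Problem Definitions

Let $P$ be a set of $n$ points in $\mathbb R^d$, each with a hidden label in $\{0,1\}$. Point $p$ *dominates* $q$ if no coordinate of $p$ is smaller than that of $q$. A classifier $\mathcal F:\mathbb R^d\to\{0,1\}$ is *monotone* if $\mathcal F(p)\ge\mathcal F(q)$ whenever $p$ dominates $q$.

For $Q\subseteq P$, let $error(\mathcal F,Q)$ count the points of $Q$ that $\mathcal F$ mislabels. Let $k$ be the minimum of $error(\mathcal F,P)$ over monotone $\mathcal F$. An input with $k=0$ is *noise-free*.

An algorithm knows $P$, but neither the labels nor $k$. It adaptively *probes* a set $Z$ of points to learn their labels, at *cost* $|Z|$, and returns a monotone classifier $\mathcal F$. It may be randomized, and the labels are fixed before it runs. We consider both problems of [13]:

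> **Problem 1 (without exceptions).** The algorithm's error is $error(\mathcal F,P)$.
>
> **Problem 2 (with exceptions).** The algorithm's error is $error(\mathcal F,P\setminus Z)$.

An algorithm has *ratio $c$* on $P$ if its expected error is at most $ck$ under every labeling of $P$. It is *exact* if its error is almost surely 0 under every noise-free labeling. Any finite ratio implies exactness.

A *chain* is a subset totally ordered by dominance. The *width* $w$ is the largest number of pairwise incomparable points in $P$. By Dilworth's theorem [4], $P$ can be partitioned into $w$ chains. Throughout, we write
$$B=w\log_2(1+n/w),\qquad \lambda=\frac1{2\ln 2}=0.7213\ldots$$

Our lower bounds use the planar arrangement from [13, Section 2.3]:
$$P_{w,m}=\{(im+p,\,-im+p)\mid 1\le i\le w,\ 1\le p\le m\},$$
where $i$ and $p$ are integers. It consists of $w$ mutually incomparable chains of $m$ points each. It has $(m+1)^w=2^B$ noise-free labelings, so an exact algorithm needs at least $B$ probes on average over them.

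### 1.2 Related Work

**Monotone Classification.** RPE has ratio 2 and expected cost $O(B)$ [13], and this ratio is tight for RPE [14]. On a noise-free chain, RPE probes the $j$-th point on either side of the label boundary with probability $1/j$. Its average cost on noise-free labelings of $P_{w,m}$ is therefore $(2\ln2-o(1))B\approx1.39B$.

Tao and Wang [15], and the extended account [14], obtain error $(1+\epsilon)k$ with high probability using $O(\epsilon^{-2}B\log n)$ probes. The known lower bounds [13–15] are $\Omega(n)$ for finding an optimal classifier, $\Omega(w/\epsilon^2)$ for ratio $1+\epsilon$, and $\Omega(w\log\frac{n}{(k+1)w})$ for a constant ratio. For a fixed ratio above 1, none of them excludes cost $(1+o(1))B$ as $n/w\to\infty$.

**Active Learning.** Hanneke [9] obtained the optimal leading term, up to constant factors, for general agnostic active learning with additive error. Soltani Moakhar et al. [12] studied multiplicative error for decision trees. These bounds do not address the leading constant considered here.

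**Searching with Errors.** Sharp costs are known for binary search with a bounded number of lies [11] and with independent random errors [2, 8]. Search in corrupted or disordered arrays is studied in [3, 5, 7], and [3, 7] use random probe positions to evade corruptions. In our setting, the errors are persistent and arbitrarily numerous, and the inaccuracy must be proportional to their unknown number.

We borrow two standard devices: randomly shifting a dyadic grid, as in [1], and randomly scaling it, as in [6]. The chain decomposition, and the embedding of one instance among random others, follow [13].

### 1.3 Our Results

**An Intrinsic Constant.** Section 2 describes a randomized binary search called Bisect. We define $c^*$ as its worst-case ratio on a chain.

**Theorem 1.** *The constant $c^*$ satisfies $1+\lambda\le c^*<1.99$. The following statements hold for both Problems 1 and 2.*

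- *For every $c>c^*$, there is an algorithm that has ratio $c$ on every $P$ and always makes at most $B+O_c(w)$ probes.*
- *For every $1\le c<c^*$, there are $\delta>0$ and $m_0$ such that, for all $w\ge1$ and $m\ge m_0$, every algorithm with ratio $c$ on $P_{w,m}$ has expected cost at least $(1+\delta)B$ on some noise-free labeling.*
- *For every $c\ge1$, the conclusion of the second bullet holds with $B+\delta w$ in place of $(1+\delta)B$.*

Thus, for large integer $n/w$, the worst-case cost beyond $B$ is $\Theta(w)$ above $c^*$ and $\Omega(w\log\frac nw)$ below it. The threshold is independent of the width. Because $c^*<2$, both the ratio and the leading cost of RPE can be improved at once. The cost improvement is asymptotic in $n/w$: our constant in $O_c(w)$ is large when $c$ is close to $c^*$.

**Failure Probability.** A similar limit applies when the guarantee must hold with a prescribed probability. Here the asymptotic constant has a closed form.

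**Theorem 2.** *Fix an integer $r\ge9$. The following statements hold for both Problems 1 and 2.*

- *There is an exact algorithm that always makes at most $B+O_r(w)$ probes, and whose error exceeds $rk$ with probability at most $(\lambda+O(r^{-1/2}))/r$.*
- *For every $\eta<\lambda/(r+2)$, there are $\delta>0$ and $m_0$ with the following property for all $w\ge1$ and $m\ge m_0$. If an exact algorithm's error exceeds $rk$ with probability at most $\eta$ on every labeling of $P_{w,m}$, then its expected cost is at least $(1+\delta)B$ on some noise-free labeling.*

Since $error(\mathcal F,P\setminus Z)\le error(\mathcal F,P)$, it suffices to prove the upper bounds for Problem 1 (Sections 2 and 3) and the lower bounds for Problem 2 (Section 4).

## 2 WARM UP: A SINGLE CHAIN

The labels of a chain, in ascending order, form a string $y=y_1\cdots y_a$. Set $y_j=0$ for $j\le0$ and $y_j=1$ for $j>a$. For real $x$, define $y(x)=y_{\lceil x\rceil}$. Writing $|\cdot|$ for the length of a subset of $\mathbb R$, let
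$$err_y(t)=|\{x\le t: y(x)=1\}|+|\{x>t: y(x)=0\}|.$$
For an integer $t\in[0,a]$, this is the error of the classifier that assigns 0 to exactly the lowest $t$ points. The minimum over all real $t$ is attained at such an integer, and we denote it by $k(y)$. Call an integer $j$ a *boundary* if $y_j=0$ and $y_{j+1}=1$.

### 2.1 Algorithm

**Random Grids.** Draw $V$ uniformly from $[0,1)$, and let $G_0$ be a uniformly shifted copy of $2^V\mathbb Z$. Obtain $G_{-1},G_{-2},\ldots$ by repeatedly inserting midpoints. Obtain $G_1,G_2,\ldots$ by repeatedly keeping every other point, choosing between the two possibilities with a fair coin.

Given $V$, each $G_j$ is a uniformly shifted grid of spacing $2^{V+j}$. For each $K>0$, exactly one grid has spacing in $(K/2,K]$. This spacing is *log-uniform*, meaning that its logarithm is uniformly distributed.

A *cell* is an interval between consecutive points of a grid. A point $x\in G_j\setminus G_{j+1}$ has *level* $h=2^{V+j}$. It is the midpoint of the cell $[x-h,x+h]$. Levels occur with density $dh/(h\ln2)$, and the points of level $h$ have density $1/(2h)$. Hence, for every measurable $f\ge0$,
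$$\mathbf E\sum_{x\text{ of level }h}f(x,h)=\lambda\int_{\mathbb R}\int_0^\infty f(x,h)\,\frac{dh}{h^2}\,dx,\tag{1}$$
where the sum runs over all grid points.

```
Algorithm Bisect(y)
1. I = a cell containing [0,a] in its interior
2. repeat
3.     read y(x) at the midpoint x of I
4.     if y(x) = 0 then keep the right half of I
5.     else keep the left half of I
```

A starting cell exists almost surely. Its choice is immaterial, because a run from a larger starting cell passes through every smaller one.

The left endpoint of $I$ always has value 0, and the right endpoint has value 1. Once $I$ has length at most 1, these endpoints identify the boundary $T$ to which the cells converge. We stop there and return $T$.

**Lemma 1.** *Bisect makes at most $\log_2a+3$ probes.*

*Proof.* Reads outside $(0,a]$ need no probe. The grid with spacing in $(a,2a]$ has at most one point in $(0,a]$, so reaching one of its cells costs at most one probe. At most $\lceil\log_2(2a)\rceil$ halvings remain. □

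If $k(y)=0$, the boundary is unique and Bisect makes no error. Define
$$c^*=\sup_{y:\ k(y)\ge1}\frac{\mathbf E[err_y(T)]}{k(y)},\tag{2}$$
where $y$ ranges over all finite binary strings.

### 2.2 Bounding the Error

**Lemma 2.** *Let $y=1^{a-1}0$ with $a\ge2$. Then $k(y)=1$, and $err_y(T)=a-1$ with probability at least $\lambda/a$. Consequently, $c^*\ge1+\lambda$.*

*Proof.* At most one point of $(a-1,a]$ has level greater than $a$. By (1), such a point exists with probability $\lambda/a$. The cell it bisects is a valid starting cell, and reading it forces $T=a$. Therefore $\mathbf E[err_y(T)]\ge1+(a-2)\lambda/a$. Let $a\to\infty$. □

The upper bound needs the following inequality, proved in Appendix A. For $u\in(0,1)$, define
$$\sigma(u)=\sum_{i\ge1:\ (2^i+1)u\ge1}2^{-i}.$$

**Proposition 1.** *Let $A\subseteq(0,1)$ be a finite union of intervals, and let $g(u)=|(0,u)\setminus A|$. Then*
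$$\Psi(A):=\int_A\left(\frac{\sigma(u)g(u)}{u^2}-1\right)du\le0.185.$$

**Lemma 3.** *Let $X=err_y(T)-k(y)$. Then $\mathbf E[X]\le1.37\lambda\,k(y)$, so $c^*<1.99$. Moreover, for every $b>0$,*
$$\mathbf E\big[(X-2b\,k(y))^+\big]\le\lambda(1+1/b)\,k(y),$$
*where $x^+=\max\{x,0\}$.*

*Proof.* Assume $k(y)>0$. Translate the line so that 0 is an optimal threshold. This does not affect (1). Let $N=\{x>0:y(x)=0\}$ and $N'=\{x\le0:y(x)=1\}$, so that $k(y)=|N|+|N'|$.

We bound the contribution of the event $T>0$ in terms of $|N|$. The event $T<0$ is symmetric, with $N'$ in place of $N$. For $t\ge0$, optimality gives
$$e(t):=err_y(t)-k(y)=t-2|N\cap(0,t]|\ge0.$$

*The first two hits.* Call a read in $N$ a *hit*. Until the first hit, the left endpoint of the current cell is at most 0. Thus $T>0$ requires a first hit $x$, and its level $h$ satisfies $h\ge x$.

The search next reads $x+h/2,x+h/4,\ldots$ until it makes a second hit. If there is none, then $T=x$. Otherwise, let $z=x+h/2^i$ be the second hit. Then $z\le T\le z+(z-x)$. Since $e$ is 1-Lipschitz,
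$$e(T)\le e(z)+(z-x)=e(x)+2\,|(x,z]\setminus N|.\tag{3}$$

Both terms on the right are nonnegative. We may therefore sum the first over all grid points $x\in N$ with $h\ge x$, and the second over all such $x$ and all $i\ge1$ with $z\in N$. Apply (1). The substitution $z=x+h/2^i$ turns $dh/h^2$ into $2^{-i}dz/(z-x)^2$. The condition $h\ge x$ becomes $(2^i+1)(1-x/z)\ge1$. Hence
$$\mathbf E[X\mathbf 1_{T>0}]\le\lambda\int_N\frac{e(z)}z\,dz+2\lambda\int_N\int_{N\cap(0,z)}\frac{\sigma(1-x/z)\,|(x,z]\setminus N|}{(z-x)^2}\,dx\,dz.$$

For fixed $z$, substitute $x=z(1-u)$, and let $A_z=\{u\in(0,1):z(1-u)\in N\}$. Then $e(z)/z=1-2|A_z|$, and the inner integral equals $\Psi(A_z)+|A_z|$. Proposition 1 gives
$$\mathbf E[X\mathbf 1_{T>0}]\le\lambda\int_N\big(1+2\Psi(A_z)\big)\,dz\le1.37\lambda|N|.$$
As $1.37\lambda<0.989$, the first claim follows.

*The tail.* By (3), $e(T)\le x+2(z-x)$. When $T>0$, this gives
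$$(X-2b\,k(y))^+\le x+2(z-x)\,\mathbf 1_{z-x>b\,k(y)},$$
with the last term omitted if there is no second hit. The same summation, together with $\sigma\le1$, bounds the contribution of $T>0$ by
$$\lambda|N|+\lambda\cdot\frac{|N|^2}{2}\cdot\frac{2}{b\,k(y)}\le\lambda(1+1/b)|N|.\qquad\square$$

## 3 GENERAL INPUTS: UPPER BOUNDS

Running Bisect on each chain need not produce a monotone classifier, because points on different chains may be comparable. This section repairs the result with $O(w)$ further probes and an arbitrarily small loss in the ratio.

### 3.1 Algorithm

Identify a classifier with the subset of $P$ that it maps to 1. Monotone classifiers correspond to *up-sets*: subsets containing every point of $P$ that dominates one of their members. An up-set extends to $\mathbb R^d$ by assigning 1 to all points that dominate a member. We abbreviate $error(F,P)$ to $err(F)$, and write $\triangle$ for symmetric difference.

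Partition $P$ into chains $C_1,\ldots,C_w$, and run Bisect on each. Let $S$ be the set of points to which these runs assign 1.

For an up-set $U$, put $d_i=|(U\triangle S)\cap C_i|$. Define two sets, neither of which need be an up-set:

- $U^+$ is obtained by adding the $d_i$ highest points of $C_i\setminus U$, for every $i$.
- $U^-$ is obtained by removing the $d_i$ lowest points of $C_i\cap U$, for every $i$.

If fewer than $d_i$ points are available, take all of them.

Fix $\epsilon\in(0,1]$ and let $J=\lceil8/\epsilon\rceil$. The sample size $q$ is set in Section 3.2.

```
Algorithm Repair(S)
1. U_0 = L_0 = an up-set U minimizing |U △ S|
2. for j = 0, ..., J-1
3.     U_{j+1} = an up-set U ⊇ U_j minimizing |U \ U_j|/J + |U_j^+ \ U|
4.     L_{j+1} = an up-set L ⊆ L_j minimizing |L_j \ L|/J + |L \ L_j^-|
5. W = U_J \ L_J; if W is empty, return U_J
6. probe q independent uniform samples from W
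7. return an up-set F, with L_J ⊆ F ⊆ U_J, of least sample error
```

### 3.2 Bounding the Error

Let $F^*$ be an optimal up-set. Write $D=|S\triangle F^*|$ and $err_i(\cdot)=error(\cdot,C_i)$. The next lemma says that $W$ is small, yet leaves room for an up-set that nearly agrees with either $S$ or $F^*$ on each chain.

**Lemma 4.** *We have $|W|\le2(J+1)^JD$. Furthermore, some up-set $G$ with $L_J\subseteq G\subseteq U_J$ satisfies*
$$err(G)\le\sum_{i=1}^w\max\{err_i(S),err_i(F^*)\}+4D/J.$$

*Proof.* Step 1 ensures $|U_0\triangle S|\le D$, and hence $|U_0\triangle F^*|\le2D$. Comparing $U_{j+1}$ with the candidate $U_j$ in Step 3 gives
$$|U_{j+1}\setminus U_j|\le J|U_j^+\setminus U_j|\le J|U_j\triangle S|.$$
By induction, $|U_J\triangle S|\le(J+1)^JD$. The same holds for $L_J$, which proves the bound on $|W|$.

Comparing $U_{j+1}$ instead with the up-set $U_{j+1}\cup F^*$ gives
$$|(U_j^+\cap F^*)\setminus U_{j+1}|\le|F^*\setminus U_{j+1}|/J\le|F^*\setminus U_0|/J.$$
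Consequently,
$$|(U_j^+\setminus U_j)\cap F^*|\le|(U_{j+1}\setminus U_j)\cap F^*|+|F^*\setminus U_0|/J.$$
Over $j=0,\ldots,J-1$, the right side sums to at most $2|F^*\setminus U_0|$. Thus some $U=U_j$ satisfies the first inequality below. By symmetry, some $L=L_{j'}$ satisfies the second:
$$|(U^+\setminus U)\cap F^*|\le\frac{2|F^*\setminus U_0|}J,\qquad |(L\setminus L^-)\setminus F^*|\le\frac{2|U_0\setminus F^*|}J.\tag{4}$$

Set $G=(F^*\cap U)\cup L$, an up-set between $L_J$ and $U_J$. On chain $C_i$, the sets $S,F^*,L,U$ are suffixes. Let their sizes be $s,f,l,u$, where $l\le u$. There are three cases.

- If $l\le f\le u$, then $G$ agrees with $F^*$ on $C_i$.
- If $f>u$, then $G$ agrees with $U$. It differs from the nearer of $S$ and $F^*$ on $\min\{|u-s|,f-u\}$ points. This number equals $|(U^+\setminus U)\cap F^*\cap C_i|$.
- If $f<l$, the corresponding number is $\min\{|l-s|,l-f\}$. It equals $|((L\setminus L^-)\setminus F^*)\cap C_i|$.

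By (4), these differences total at most $2|U_0\triangle F^*|/J\le4D/J$. Each changes the error by at most 1. □

We use the following form of the VC inequality [16, Theorem 8.3.23]. Take a set family of VC dimension at most $w$ and $q$ independent samples from any distribution. The expected maximum deviation between the empirical and true probabilities of its sets is at most $C_0\sqrt{w/q}$, for an absolute constant $C_0$.

Up-sets cannot shatter two comparable points. Hence their VC dimension is at most $w$, as is that of their sets of mislabeled points. Conditioned on $S$, Step 7 therefore ensures
$$\mathbf E[(err(F)-err(G))^+]\le2|W|\,C_0\sqrt{w/q}\le\epsilon D/2,$$
where we choose $q=w\lceil(8C_0(J+1)^J/\epsilon)^2\rceil$.

Let $k_i$ be the optimal error of $C_i$ on its own, and let $X_i=err_i(S)-k_i\ge0$. Since $k_i\le err_i(F^*)$, we have $\sum_ik_i\le k$ and
$$\max\{err_i(S),err_i(F^*)\}\le err_i(F^*)+X_i.$$
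Also, $\mathbf E[D]\le\mathbf E[err(S)]+k\le3k$ by Lemma 3. Put $Y=4D/J+(err(F)-err(G))^+$. Lemma 4 now yields
$$err(F)\le k+\sum_iX_i+Y,\qquad Y\ge0,\qquad\mathbf E[Y]\le3\epsilon k.\tag{5}$$

**Expected Error.** By (2), $\mathbf E[X_i]\le(c^*-1)k_i$. The ratio is therefore at most $c^*+3\epsilon$, which is at most $c$ for small enough $\epsilon$. In particular, the algorithm is exact.

**Failure Probability.** For $k>0$, (5) implies
$$err(F)\le(1+2b)k+\sum_i(X_i-2bk_i)^++Y.$$
Take $b=\sqrt r$ and $\epsilon=1/\sqrt r$. Lemma 3 and Markov's inequality give
$$\Pr[err(F)>rk]\le\frac{\lambda(1+1/b)+3\epsilon}{r-1-2b}=\frac{\lambda+O(r^{-1/2})}{r}.$$

### 3.3 Bounding the Probing Cost

By Lemma 1 and concavity, the cost is always at most
$$\sum_i(\log_2|C_i|+3)+q\le w\log_2(n/w)+O_\epsilon(w).$$
This proves the first bullets of Theorems 1 and 2.

**Remark.** Each minimization in Repair is a minimum-weight closure problem, solvable by one minimum cut [10]. One can also avoid the large constant in $q$ by returning $U_0$ directly. This uses at most $B+3w$ probes and has ratio below 5, because $err(U_0)\le err(S)+D$.

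## 4 LOWER BOUNDS

An algorithm could use any decision tree, or reserve probes for checking suspicious answers. We show that these choices cannot help at cost $(1+o(1))B$. When a noise pattern is planted at a random position and scale, the algorithm responds to it as Bisect does.

All errors in this section are measured as in Problem 2.

### 4.1 Hard Inputs

**Reduction to One Chain.** Given an algorithm for $P_{w,m}$, we obtain one for the chain $\{1,\ldots,m\}$ as follows. Place the given input on a uniformly random one of the $w$ chains. Give the other chains independent, uniformly random noise-free labelings. Simulate the algorithm, paying only for probes on the given chain.

The chains are mutually incomparable, so $k$ is unchanged. The error on the given chain is at most the total error. Thus exactness, the ratio, and the failure probability all carry over. By symmetry, the average cost over noise-free labelings is divided by $w$. It suffices to prove all three lower bounds for $w=1$.

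**The Overhead.** Put $M=m+1$. For real $\theta\in[0,M)$, let $I_\theta$ be the noise-free input in which $p$ has label 0 exactly when $p\le\theta$. For uniform $\theta$, define the *overhead* of an exact algorithm as
$$\rho=\mathbf E[\text{cost on }I_\theta]-\log_2M.$$

During a run, let $\alpha$ be the largest probed point with label 0, or 0 if there is none. Let $\beta$ be the smallest probed point with label 1, or $M$ if there is none. We call $[\alpha,\beta)$ the *live interval*. Given the random bits and the answers so far, $\theta$ is uniform on it.

A probe $p$ is *implied* if $p\notin(\alpha,\beta)$. In that case set $\phi=0$. Otherwise, set $\phi=(p-\alpha)/(\beta-\alpha)$. Given $\gamma\in(0,1/6)$, call the probe *skewed* if $|\phi-1/2|>\gamma$. In particular, implied probes are skewed.

**Lemma 5.** *For an exact algorithm and uniform $\theta$, the expected number of skewed probes is at most $\rho/(2\gamma^2)$.*

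*Proof.* A probe decreases $\log_2(\beta-\alpha)$ by $H(\phi)$ in conditional expectation, where $H$ is the binary entropy function. The final live interval has length 1. Otherwise, some unprobed point would have different labels in two noise-free inputs consistent with the run, contradicting exactness.

It follows that $\mathbf E\sum H(\phi)=\log_2M$, so $\rho=\mathbf E\sum(1-H(\phi))$. The lemma follows from $1-H(\phi)\ge2(\phi-1/2)^2$. □

**Planting a Pattern.** Fix a string $y$ of length $a$. Independently draw $\theta$ uniformly from $[0,M)$ and $s$ log-uniformly from $[M^{1/3},M^{2/3}]$. The *planted input* is defined by
$$label(p)=y\big((p-\theta)/s\big).$$

### 4.2 Cheap Algorithms Behave Like Bisect

**Lemma 6.** *Fix $y$. Consider any sequence of exact algorithms with $m\to\infty$ and $\rho=o(\log m)$. On the planted input, $k/s$ converges in probability to $k(y)$. The algorithm's error, divided by $s$, converges in distribution to $err_y(T)$, where $T$ is the output of Bisect on $y$.*

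*Proof.* By Lemma 5, we can let $\gamma\to0$ slowly enough that the expected number of skewed probes is $o(\log m)$. Fix a power of two $K>2a$. Until the last step, $K$ and $a$ are constants. Whenever we compare runs, they use the same random bits.

**Step 1: Most Scales Are Clean.** In the run on $I_\theta$, say that a skewed probe *spoils* $s$ in either of the following cases:

- It is an implied probe $p$ with $s\le|p-\theta|\le as$.
- It is not implied, it shrinks the live interval from length $L$ to length $L'$, and $[L',L]$ intersects $[s/4,Ks]$.

In the first case, the spoiled values of $\ln s$ have measure at most $\ln a$. In the second, they have measure at most $\ln(4K)+\ln(L/L')$. Whether a probe is skewed is determined before its answer, and the conditional expectation of $\ln(L/L')$ is $H(\phi)\ln2\le\ln2$.

The expected total spoiled measure is therefore $o(\log m)$. The range of $\ln s$ has length $(\ln M)/3$, so $s$ is spoiled with probability $o(1)$.

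Call $(\theta,s)$ *clean* if the run on $I_\theta$ does not spoil $s$ and makes at most $M^{1/4}$ probes. The expected cost is $O(\log m)$, so the pair is clean with probability $1-o(1)$.

Put $\theta_j=\theta+js$ for $j=0,\ldots,a$. Each pair $(\theta_j,s)$ is within total variation distance $aM^{-1/3}$ of $(\theta,s)$. Hence the following event has probability $1-o(1)$:
$$\mathcal C:\quad\theta_a<M,\text{ and all of }(\theta_0,s),\ldots,(\theta_a,s)\text{ are clean}.$$

**Step 2: The Noise Is Never Detected.** We claim that, under $\mathcal C$, the run on the planted input equals the run on $I_{\theta_\tau}$ for some boundary $\tau$ of $y$.

Suppose the answers so far are consistent with monotonicity, with live interval $[\alpha,\beta)$. The function $y((x-\theta)/s)$ is 0 at $\alpha$ and 1 at $\beta$, including when $\alpha=0$ or $\beta=M$. Thus $\theta_j\in[\alpha,\beta)$ for some boundary $j$, and the history is a prefix of the run on $I_{\theta_j}$.

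Since $j$ is a boundary, the planted input and $I_{\theta_j}$ can differ only at points $p$ with $s\le|p-\theta_j|\le as$. If the next probe is implied, cleanness excludes these points, so its answer agrees with $I_{\theta_j}$. If it is not implied, either answer preserves consistency. The claim follows by induction.

**Step 3: The Position and Scale Are Uniform.** In the run on $I_\theta$, take the first live interval of length at most $Ks$. Call it the *entry interval*, and let $E$ be its image under $x\mapsto(x-\theta)/s$.

For comparison, take the random grid of Section 2.1 with spacing in $(K/2,K]$, and let $E^*$ be its cell containing 0. The length of $E^*$ is log-uniform on $(K/2,K]$. Independently, the relative position of 0 in $E^*$ is uniform. We claim that the endpoint pairs of $E$ and $E^*$ have total variation distance $o(1)$.

Fix the random bits, so that the algorithm is a decision tree. Consider a node $v$ with live interval $[\alpha,\beta)$ of length $L'$, whose parent has live length $L$. Entry occurs at $v$ exactly when
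$$\theta\in[\alpha,\beta)\quad\text{and}\quad s\in[L'/K,\,L/K).\tag{6}$$

Call $v$ *regular* if the probe leading to it is not skewed and the second interval in (6) lies within the range of $s$. If that probe is skewed, it spoils $s$. If only the second requirement fails, then $L/L'\le3$, and $s$ is within a factor 3 of an end of its range. Both events have probability $o(1)$.

Condition on entry at a regular node. Because (6) is a product event, $\theta$ remains uniform on $[\alpha,\beta)$ and independent of $s$. The length $L'/s$ of $E$ is log-uniform on $(KL'/L,K]$, where $|L'/L-1/2|\le\gamma$. The conditional distance from $E^*$ is thus $O(\gamma)$, proving the claim.

We can therefore couple the experiment with the random grids so that $E$ and $E^*$ have the same endpoints with probability $1-o(1)$. Except with probability at most $2a/K$, the cell $E^*$ contains $[0,a]$ in its interior.

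**Step 4: The Two Searches Agree.** Assume $\mathcal C$ and the two events just described. Bisect may then start at $E^*$. Also, $\theta_\tau$ belongs to the entry interval. By Step 2, the planted run therefore passes through the entry node.

Since $(\theta_\tau,s)$ is clean, no later non-implied probe is skewed while the live length is at least $s/4$. Let $R=\log_2K+1$. After rescaling, compare the next $R$ non-implied probes with the first $R$ reads of Bisect.

As long as the answers agree, each step increases the discrepancy between corresponding endpoints by at most $K\gamma$. Corresponding probes are thus within $RK\gamma=o(1)$ of each other. Before each of these steps, Bisect's cell has length greater than $1/2$. The algorithm's live length therefore does remain above $s/4$.

The $R$ reads of Bisect belong to a uniformly shifted grid of spacing greater than $1/4$. With probability $1-o(1)$, no point of that grid is within $RK\gamma$ of $\{0,\ldots,a\}$. In that case, all $R$ answers agree by induction.

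Afterward, Bisect's cell has length at most $1/2$ and contains $T$. The rescaled live interval contains $\tau$, and its endpoints differ from those of the cell by $o(1)$. Both $T$ and $\tau$ are integers, so $\tau=T$. Altogether,
$$\Pr[\mathcal C\text{ and }\tau=T]\ge1-2a/K-o(1).$$

**Step 5: Counting Errors.** Under $\mathcal C$, exactness forces the output to agree with $I_{\theta_\tau}$ on every unprobed point. Each interval $(\theta_{j-1},\theta_j]$ contains $s\pm1$ points, and at most $M^{1/4}$ points are probed. The error is consequently
$$s\cdot err_y(\tau)\pm(a+M^{1/4}).$$
An optimal threshold can be placed at some $\theta_j$, so $k=s\,k(y)\pm a$. Since $s\ge M^{1/3}$, both additive terms are $o(s)$. Let $m\to\infty$, and then $K\to\infty$. □

### 4.3 Completing the Proofs

**The Second Bullet of Theorem 1.** Suppose it fails for some $c<c^*$. By Section 4.1, there is a sequence of algorithms with ratio $c$, with $m\to\infty$ and $\rho=o(\log m)$.

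By (2), we can choose $y$ with $\mathbf E[err_y(T)]>c\,k(y)$. On the planted input, $k/s\le a+1$, so Lemma 6 gives $\mathbf E[k/s]\to k(y)$. The ratio guarantee holds for each fixed $(\theta,s)$. Lemma 6 and Fatou's lemma now give
$$\mathbf E[err_y(T)]\le\liminf\mathbf E[\text{error}/s]\le c\lim\mathbf E[k/s]=c\,k(y),$$
a contradiction.

**The Second Bullet of Theorem 2.** If it fails, there is a sequence of exact algorithms with $m\to\infty$, $\rho=o(\log m)$, and failure probability at most $\eta$. Plant $y=1^{r+1}0$. By Lemmas 2 and 6,
$$\liminf\Pr[\text{error}>rk]\ge\lambda/(r+2)>\eta,$$
again a contradiction.

**The Third Bullet of Theorem 1.** If it fails, there is a sequence of algorithms with ratio $c$, with $m\to\infty$ and $\rho\to0$. By Lemma 5, choose $\gamma\to0$ so that the expected number of skewed probes tends to 0.

Let $b=1/(20c)$, and draw $\theta$ uniformly from $[(\frac12+b)M,(\frac12+2b)M]$. This conditions on an event of constant probability. Hence, with probability $1-o(1)$, the run on $I_\theta$ has no skewed probe. Its first probe then lies within $\gamma M$ of $M/2$ and returns 0. No later probe lies below the first, since such a probe would be implied.

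Now change the labels of all points $p\le(\frac12-b)M$ to 1. A run with no skewed probe is unaffected, and by exactness it mislabels all these points. The expected error is at least $(0.45-o(1))M$.

However, the all-1 classifier has error at most $3bM+1$, so $ck\le0.15M+c$. This contradicts ratio $c$ and completes the proofs of both theorems.

## 5 CONCLUSIONS

We have characterized when active monotone classification can tolerate noise at the leading cost of noise-free search. It is possible for every ratio above $c^*$ and impossible for every ratio below it. Binary search determines both sides: its randomized form supplies the algorithm, and its mistakes are shared by every exact algorithm of the same leading cost on the hard inputs.

Some questions remain. Equation (2) defines $c^*$ exactly, but we have located it only between 1.72 and 1.99. Our lower bound does not give an explicit $\delta$ in terms of $c$. For arbitrary point sets, we also leave open the endpoint $c=c^*$, and whether the optimal cost can be combined with the near-linear CPU time of RPE.

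## A: PROOF OF PROPOSITION 1

Let $\nu(u)=|A\cap(0,u)|=u-g(u)$ and $\mu=\nu(1/3)$. Write $\Psi(A)=\Psi_1+\Psi_2$ for the contributions of $u<1/3$ and $u\ge1/3$.

The definition of $\sigma$ gives $\sigma=1$ on $[1/3,1)$. For $i\ge2$, it gives $\sigma=2^{1-i}$ on $[\frac1{2^i+1},\frac1{2^{i-1}+1})$. In particular, $\sigma=1/2$ on $[1/5,1/3)$, and $\sigma(u)/u\le5/2$ for all $u<1/3$.

**The Range $u<1/3$.** We claim that the integrand is at most $\psi(\nu(u))$, where
$$\psi(\nu)=\begin{cases}1.5-12.5\nu&\text{if }\nu\le1/10,\\ 1/4&\text{if }1/10<\nu\le1/8,\\ 0&\text{if }\nu>1/8.\end{cases}$$

For $u<1/5$, the integrand is at most $\frac52(1-\nu/u)-1\le1.5-12.5\nu\le\psi(\nu)$.

For $1/5\le u<1/3$, the integrand equals $(u-\nu)/(2u^2)-1$. With $\nu$ fixed, this expression increases until $u=2\nu$ and decreases afterward. If $\nu\le1/10$, it is at most its value at $u=1/5$, which is $1.5-12.5\nu$. Otherwise, it is at most $1/(8\nu)-1\le\psi(\nu)$.

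Since $\nu'=\mathbf 1_A$ almost everywhere, $\Psi_1\le\int_0^\mu\psi(\nu)\,d\nu$. Therefore
$$\Psi_1\le\frac3{32}\ \text{ always},\qquad\Psi_1\le1.5\mu-6.25\mu^2\ \text{ if }\mu\le\frac1{10}.\tag{7}$$

**The Range $u\ge1/3$.** Define
$$v(u)=\sqrt{g(u)+\big(1/4-g(1/3)\big)^+},\qquad\Phi(u)=\frac{\big((v(u)-u)^+\big)^2}{u}.$$
Then $v\ge1/2$ and $v^2\ge g$. Almost everywhere, the derivative of $v^2$ is 0 on $A$ and 1 outside $A$.

On $A$, we have $-\Phi'=(v^2/u^2-1)^+$, which is at least the integrand. Outside $A$, we have $\Phi'=0$ if $v\le u$. If $v>u$, then
$$\Phi'=\frac{(v-u)\big(u(1-v)-v^2\big)}{u^2v}\le0,$$
because $u(1-v)\le uv\le v^2$. Integrating and using $\Phi\ge0$ gives
$$\Psi_2\le\Phi(1/3)=3\left(\sqrt{\max\{1/3-\mu,\ 1/4\}}-\frac13\right)^2.\tag{8}$$

**Combining the Bounds.** If $\mu\ge1/12$, then (7) and (8) give $\Psi(A)\le3/32+1/12<0.178$.

If $\mu<1/12$, the right side of (8) equals $4/3-3\mu-2\sqrt{1/3-\mu}$. This function is convex. It is at most $0.179-1.14\mu$ at both $\mu=0$ and $\mu=1/12$, and hence throughout that interval. Together with (7), this yields
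$$\Psi(A)\le0.179+0.36\mu-6.25\mu^2\le0.179+\frac{0.36^2}{25}<0.185.\qquad\square$$
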